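# Whom must private learning leave behind?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy can destroy accuracy on rare subpopulations with independent labels. We ask which subpopulations it must harm when the labels come from an arbitrary hypothesis class. For every class, even one of infinite VC dimension, we construct a single private learner whose error on each subpopulation is controlled by that subpopulation's own size and complexity. The learner is told nothing about the subpopulations, which may overlap arbitrarily. As a consequence, all subpopulations that can be learned privately one at a time can be learned privately at once. Complexity is measured by a geometric parameter, the chain ratio. A lower bound shows that this parameter is necessary, and the two bounds agree up to a polynomial and logarithmic factors for subpopulations of bounded VC dimension.

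## 1 Introduction

Private training often loses more accuracy on some groups than on others [1]. Building on Feldman [2], Sanyal, Hu and Yang [3] explain this through long tails. If subpopulations are labelled independently, a private learner must often misclassify those that occur fewer than about $1/\epsilon$ times. Their experiments also show that size is not the whole explanation: two partitions of CelebA with similar subpopulation sizes are affected very differently. They leave open which subpopulations are harmed, and whether better algorithms can avoid the harm.

Without privacy, the answer is simple when the labels come from a class $H$. A consistent hypothesis is consistent on every subpopulation $G$, so its error on $G$ is controlled by the VC dimension of the restriction $H|_G$. Nobody has to identify $G$, and the rest of the population is irrelevant.

A private learner cannot be consistent. Its number of mistakes depends on the whole class, and all of them might fall on one simple group. Training a model for each group is not an option either: there are infinitely many overlapping groups, and a test point does not say which model to use. Privacy might therefore force a choice between groups. We show that it does not, although it can make ignorance of the groups expensive.

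**Contributions**

- Theorem 1 gives one private learner with an error bound for every subset of the domain. The bound does not depend on the complexity of the whole class or of any family of groups.
- Corollary 1 shows that this learner serves every subpopulation that any private learner can serve.
- Theorem 2 shows that dependence on the chain ratio is unavoidable. Not knowing a subpopulation can cost exponentially more samples than knowing it.

### Related works

A binary class is privately learnable exactly when its Littlestone dimension $D$ is finite [4, 5]. Moran and Yan [6] reduce the sample complexity to $O(D\log D)$, and Stemmer and Tsfadia [7] match this with classes of VC dimension two. Dharangutte and Sanyal [8] characterise the sample complexity of each class. These results concern overall error. They protect a subpopulation if it is specified in advance, or if it is large relative to the complexity of the whole class. Theorem 1 needs neither condition. Its special case $G=X$ recovers the qualitative theorem of [5].

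Multi-group learning [9, 10] seeks guarantees for a given family of groups. Non-private bounds in terms of $H|_G$ appear in [11, 12], under a weaker realisability assumption than ours. We know of no earlier private guarantee for all subpopulations of an arbitrary class.

An exponential cost for an unknown support can already be extracted from the lower bound for thresholds on very large domains [4]. Theorem 2 gives a lower bound for every chain of hypotheses, with explicit dependence on $\epsilon$ and on the minority's mass. An exponential cost in Littlestone dimension also arises in online learning with a consistent oracle [13].

Our algorithm builds on the exponential mechanism [14], its variants with data-dependent candidates [15, 8], joint differential privacy [16], and private boosting [17]. The use of robustly determined sets of hypotheses is inspired by stable regularity [18]. The lower bound uses the conditionally independent copy familiar from information inequalities [19].

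## 2 Theoretical results

### 2.1 Problem setup

Let $X$ be countable and let $H\subseteq\{0,1\}^X$ be nonempty. A dataset consists of $m$ records $(x,f(x))$, where $f\in H$ and the points are drawn independently from an unknown distribution $\Pi$.

A *subpopulation* is any nonempty set $G\subseteq X$. Let $v(G)$ and $d(G)$ be the VC and Littlestone dimensions of $H|_G$, each replaced by $1$ if it is $0$. Logarithms are to base two unless stated otherwise.

For a finite multiset $B$ of points or records, let $\Delta_B(h,h')$ count the members of $B$ on which $h$ and $h'$ disagree. A *$w$-chain on $B$* is a finite sequence in $H$ whose consecutive members are within distance $w$.

**Definition 1 (Chain ratio).** The chain ratio $\Lambda(G)$ is the least $\Lambda\in[1,\infty]$ with the following property. For every finite multiset $B$ of points of $G$ and every $w>0$, the ends of every $w$-chain on $B$ are within distance $\Lambda w$.

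The chain ratio measures how far small changes to a hypothesis can accumulate. It equals $1$ for a single point and $L$ for thresholds on $L$ points. It cannot increase on passing to a subset of $G$.

**Lemma 1.** Every subpopulation satisfies $v(G)\le\Lambda(G)\le 6^{8d(G)}$.

### 2.2 Privacy, error, and fairness

**Definition 2 (Differential privacy).** Distributions $P,Q$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A learner is $(\epsilon,\delta)$-DP if its output distributions are $(\epsilon,\delta)$-close on any two datasets that differ in one record.

Privacy covers both points and labels, and is required on all datasets. A learner may output a classifier outside $H$.

**Definition 3 (Subpopulation error).** For $\Pi(G)>0$, let
$$
\mathrm{err}_G(\mathcal A,\Pi,f)=\Pr[\hat h(x)\ne f(x)\mid x\in G],
$$
where $\hat h$ is the output of $\mathcal A$ on a random dataset and $x\sim\Pi$ is a fresh point.

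The accuracy discrepancy of [3] is $\Gamma_G=\mathrm{err}_G-\mathrm{err}_X$, which is at most $\mathrm{err}_G$. Our upper bound holds for every $f\in H$, and hence for every label prior on $H$.

### 2.3 Privacy and accuracy for all subpopulations at once

**Theorem 1.** There is an absolute constant $C$ such that the following holds. For every class $H$, $m\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-DP learner $\mathcal A$ satisfying
$$
\mathrm{err}_G(\mathcal A,\Pi,f)\le
\frac{\big(\Lambda(G)\log(m/\delta)\big)^{Cv(G)}}{\epsilon\, m\,\Pi(G)}
$$
for every distribution $\Pi$, every $f\in H$, and every subpopulation $G$ of positive mass.

The denominator is $\epsilon$ times the expected number of records from $G$. For a single point the numerator is polylogarithmic, which matches the frequency threshold $1/\epsilon$ of [3] up to logarithms. The theorem also protects subpopulations in which no point is ever seen twice.

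For the next statement, fix $\epsilon=0.1$ and $\delta=m^{-3}$. A sequence of learners *serves* $G$ if, for every $p>0$, its error on $G$ tends to zero uniformly over $f\in H$ and distributions with $\Pi(G)\ge p$.

**Corollary 1.** The following are equivalent.

1. Some sequence of private learners, possibly designed for $G$ alone, serves $G$.
2. $d(G)$ is finite.
3. $\Lambda(G)$ is finite.
4. The learners of Theorem 1 serve $G$.

*Proof.* By [4], there is an absolute $c>0$ such that no class of infinite Littlestone dimension has a $(0.1,c/(m^2\log m))$-DP learner with error and failure probability at most $1/16$. Together with Markov's inequality, this gives $1\Rightarrow2$. Lemma 1 and Theorem 1 give $2\Rightarrow3\Rightarrow4$, and $4\Rightarrow1$ is immediate. ∎

**Proof sketch of Theorem 1** Take a block of records from a simple subpopulation. Its *kernel* is the set of hypotheses reachable from $f$ by small steps. The chain ratio makes every member of the kernel accurate on the block. The kernel is also separated from its complement by a gap, so it can be described from few records. This lets us privately release kernels for a maximal collection of disjoint blocks. They all contain $f$, so we can choose a hypothesis in their intersection.

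That hypothesis may still fail on a group whose members are scattered among other blocks. We therefore boost. Raising the weight of every misclassified record would fail, since unlearnable records would dominate. Instead, a jointly private mechanism selects only mistakes that lie in large simple sets. Appendix A.1 gives the proof.

### 2.4 Privacy at the cost of fairness

Suppose a subpopulation has chain ratio greater than $\Lambda\ge1$. Take a chain witnessing this, keep the $N$ members of $B$ on which its ends disagree, and rename the two labels at each point. The result is a sequence
$$
c_0,\dots,c_L:[N]\to\{0,1\},\qquad c_0\equiv1,\quad c_L\equiv0,\quad \Delta_{[N]}(c_{j-1},c_j)\le N/\Lambda. \tag{1}
$$
Its *padding* is the class on $2N$ points consisting of the $c_j$, extended by zero, and the indicators of single points. If the original subpopulation has parameters $\Lambda_0$ and $v_0$, the padding has chain ratio at most $3\Lambda_0+2$ and VC dimension at most $v_0+2$ (Appendix A.2).

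**Theorem 2.** For every sequence as in (1), there is a finite class $H$ with the following property. Let $p,\epsilon\in(0,1]$, and suppose that
$$
\delta\le\frac{\epsilon}{1000L^3},\qquad m\le\frac{\Lambda}{30\,\epsilon p}.
$$
For every $(\epsilon,\delta)$-DP learner $\mathcal A$, there are $f\in H$ and a set $G$ of $2N$ points such that $H|_G$ is the padding of the sequence and
$$
\mathrm{err}_G(\mathcal A,\Pi,f)\ge 1/3 .
$$
Here $\Pi$ spreads mass $p$ uniformly on $G$ and puts the rest on one other point.

For bounded VC dimension and polynomially small $\delta$, the number of records that an unknown subpopulation needs thus lies between $\Omega(\Lambda/\epsilon)$ and $(\Lambda\log(m/\delta))^{O(1)}/\epsilon$.

**Proof sketch** We hide the chain in a random flag of subspaces. Each subspace affects only a $1/\Lambda$ fraction of the minority, so privacy hides it given the others. Two distinct choices for one subspace span the next. An entropy argument then shows that the output reveals little about the entire flag, which is too little to tell real points from decoys.

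**An illustrative example** Take $c_j(a)=\mathbb 1\{a>j\}$, with $N=L=\Lambda$. The distribution is long-tailed as in [3], but the tail has at most $3L+1$ possible labellings. In particular, $d(G)\le\log(3L+1)$ and $v(G)\le3$. For large $L$ and $m=\lfloor L/(30\epsilon p)\rfloor$, standard bounds for finite classes and Theorem 2 give the following comparison.

| Learner | Worst-case error on $G$ |
|---|---|
| Any consistent hypothesis in $H$, not told $G$ | $O(\epsilon\log L/L)$ |
| Exponential mechanism, told $G$ | $O(\log L/L)$ |
| Any private learner, not told $G$ | at least $1/3$ |

The constant zero classifier is private and has overall error $p/2$, so privacy and accuracy are compatible here. However, every private learner with overall error at most $\alpha$ has discrepancy at least $1/3-\alpha$ on some instance. Together with Lemma 1 and Theorem 1, the example shows that the optimal dependence on $d(G)$ is $2^{\Theta(d(G))}$ at bounded VC dimension, up to logarithmic factors.

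## 3 Future work

The two bounds do not match when $v(G)$ grows. We do not know whether the exponent $v(G)$ in Theorem 1 reflects real interference between subpopulations. The learner is also information-theoretic, has large logarithmic factors, and assumes noiseless labels. Efficient versions for particular classes, and an extension to bounded label noise, remain open.

## A Proofs

We use three standard facts.

- **Composition [17].** Suppose that two random sequences of length $\ell$ have $(\theta,\beta)$-close next-step distributions after every common prefix. Then, for every $\beta'\in(0,1)$, the sequences are $\big(\theta\sqrt{2\ell\ln(1/\beta')}+\ell\theta(e^\theta-1),\ \ell\beta+\beta'\big)$-close.
- **Subsampling [20].** Running a $(1,\delta)$-DP algorithm on $n$ of $m$ records, sampled without replacement, is $((e-1)n/m,\delta)$-DP.
- **Sauer–Shelah.** A class of VC dimension at most $v$ has at most $(n+1)^v$ patterns on $n$ points.

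Records are indexed, so repeated records count as different members of a dataset.

### A.1 Proof for Theorem 1

We prove a guarantee for each fixed dataset. It covers even subpopulations chosen after seeing the output.

**Theorem 3 (Detailed version of Theorem 1).** For every $H$, $n\ge2$ and $\delta\in(0,1/2]$, there is a $(1,\delta/n)$-DP learner on $n$ records with the following property. On any dataset labelled by some $f\in H$, with probability at least $1-\delta/n$, simultaneously for all $G$, it misclassifies at most
$$
k_G=\big(\Lambda(G)\log(n/\delta)\big)^{C'v(G)}
$$
records in $G$. Here $C'$ is an absolute constant.

**Parameters** Set
$$
\lambda=\lceil1000\log(n/\delta)\rceil,\qquad \theta=\lambda^{-5},\qquad T=\lambda^6,\qquad \gamma=\theta/16 .
$$
A *scale* is a pair $(\Lambda,v)$ with $\Lambda\in\{2,4,\dots,2^\lambda\}$ and $v\in[\lambda]$. A collection of records is *simple* at this scale if its set of points has chain ratio at most $\Lambda$ and VC dimension at most $v$. Single records are simple, and so are subsets of simple sets.

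At each scale, define the integers
$$
\rho=8\Lambda/\gamma,\quad s=2\rho v\lambda,\quad r=\frac2\theta\big(\lambda+s\lambda+(s+1)^v\big),
$$
$$
b=\rho r,\quad \kappa=3b\lambda,\quad k=2\kappa T^3 .
$$
Then $k\le(\Lambda\lambda)^{O(v)}$. The next two mechanisms work at a fixed scale and receive at most $n$ records.

**Releasing kernels** A *block* is a simple multiset of $b$ records that is consistent with some hypothesis. Its records need not occur in the data. Its *kernel* is the set of hypotheses joined to a consistent hypothesis by a $2r$-chain on the block.

Given a set $A$ of records, a *certificate* for $K\subseteq H$ is a subset $B\subseteq A$, with $|B|\ge b-r$, that can be completed to a block with kernel $K$. Its *value* is $|B|-b+r/2$.

A multiset $\mathbf K$ of kernels is *feasible* if its members have pairwise disjoint certificates in $A$. Its *score* is the largest total value of such a system of certificates. Fix one optimal system for each feasible $\mathbf K$. The empty multiset is feasible and has score zero.

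The mechanism $\mathsf{Release}(A)$ outputs a feasible $\mathbf K$ with probability proportional to $2^{\theta\,\mathrm{score}(\mathbf K)}$. It does not output the certificates.

**Lemma 2.** There are finitely many feasible multisets, and the following hold.

1. For $z\in A$, the outputs of $\mathsf{Release}(A)$ and $\mathsf{Release}(A\setminus\{z\})$ are $(\theta,2^{-\lambda})$-close.
2. If $B$ certifies $K$, each $h\in K$ errs on at most $\gamma b/4$ records of $B$. Moreover, $K$ contains every hypothesis consistent with $B$.
3. Suppose that $A$ is labelled by some $f\in H$. With probability at least $1-2^{-\lambda}$, no simple set of $b$ records of $A$ lies outside the certificates of the output's optimal system.

**Selecting mistakes** Let $\mathrm{cov}(R)$ be the least number of simple sets that partition $R$, with $\mathrm{cov}(\emptyset)=0$. The mechanism $\mathsf{Select}(W)$ outputs $R\subseteq W$ with probability proportional to $\theta^{|R|}2^{-\kappa\,\mathrm{cov}(R)}$.

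**Lemma 3.** Let $R=\mathsf{Select}(W)$.

1. For $z\in W$, the laws of $R\setminus\{z\}$ and $\mathsf{Select}(W\setminus\{z\})$ are $(\theta,0)$-close.
2. With probability at least $1-2^{-\lambda}$, the set $R$ is a possibly empty disjoint union of simple sets, each of size at least $2b$.
3. Every simple $J\subseteq W$ satisfies $\mathbb E\,2^{\theta|J|/2-|R\cap J|}\le2^\kappa$.

**The learner** At each scale, every record has two hidden counters $(a,c)$, initially zero. A *level* is the set of records with a given pair of counters in $\{0,\dots,T-1\}^2$. All $T^2$ levels are processed, including empty ones. For $t=1,\dots,T$, do the following.

1. Run $\mathsf{Release}$ on each level of each scale.
2. Choose $h_t$ by a fixed rule from the intersection of $H$ and all kernels released in this round. If the intersection is empty, use a fixed default hypothesis.
3. In each level of each scale, run $\mathsf{Select}$ on the records that $h_t$ misclassifies.
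4. At each scale, increase $a$ by one for the selected records, and increase $c$ by one for the records that $h_t$ classifies correctly.

Output the majority vote of $h_1,\dots,h_T$, with a fixed rule for ties.

*Proof of Theorem 3.*

**Privacy.** Compare the runs on $S$ and $S\setminus\{z\}$, with the same parameters. Define the *view* to consist of all released multisets and all selected sets with $z$ removed. It determines the hypotheses and the counters of all other records. Divide it into $2\lambda^2T=2\lambda^8$ steps. Each step comprises all calls to one mechanism, at one scale, in one round.

Condition on a prefix of the view and, in the run on $S$, on the counters of $z$. In the next step, the two runs have the same inputs in all levels but at most one, where the inputs differ only by $z$. Lemmas 2(1) and 3(1) show that the next pieces of the view are $(\theta,2^{-\lambda})$-close. This remains true after averaging over the counters of $z$, since the second distribution does not depend on them.

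Composition with $\beta'=2^{-\lambda}$ gives closeness parameters
$$
2\lambda^{-1/2}+4\lambda^{-2}\le\tfrac12
\qquad\text{and}\qquad
\delta_1=(2\lambda^8+1)2^{-\lambda}.
$$
Replacing a record amounts to one deletion and one insertion. The learner is therefore $(1,3\delta_1)$-DP, and $3\delta_1\le2^{-\lambda/2}\le\delta/n$.

**No record is selected often.** Suppose that $S$ is labelled by $f\in H$. By Lemma 2(2), every released kernel contains $f$. Hence $h_t$ belongs to all kernels of round $t$.

Let $\mathcal E$ be the event that the conclusions of Lemmas 2(3) and 3(2) hold in every call. It fails with probability at most $2\lambda^2T^32^{-\lambda}$.

On $\mathcal E$, consider one level in one round. Suppose that $q$ kernels are released for it and that $R$ is selected. Each simple piece of $R$ has at least $2b$ records, and fewer than $b$ of them lie outside the certificates. Thus at least half of $R$ consists of mistakes inside certificates, and
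$$
|R|\le 2q\cdot\gamma b/4=\gamma qb/2 .
$$
Each certificate contains at least $b-r-\gamma b/4\ge b/2$ correctly classified records. So $|R|$ is at most $\gamma$ times the number of correctly classified records in the level.

Give each record the weight $2^a(1-\gamma)^c$. Weights are equal within a level, so the preceding bound shows that the total weight at each scale never increases. It starts at $n$. Since $-\log(1-\gamma)\le2\gamma$, the final counters satisfy
$$
a(z)\le\log n+2\gamma T=\log n+\lambda/8. \tag{2}
$$

**No large simple set is misclassified.** Fix a scale and a simple set $J\subseteq S$ of size $k$. Let $u(z)$ count the rounds in which $h_t$ errs on $z$. Applying Lemma 3(3), conditionally on the past, to each of the $T^3$ selections at this scale gives
$$
\mathbb E\,2^{\sum_{z\in J}(\theta u(z)/2-a(z))}\le2^{\kappa T^3}. \tag{3}
$$
If the majority vote errs on $z$, then $u(z)\ge T/2$. On $\mathcal E$, inequality (2) then gives
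$$
\theta u(z)/2-a(z)\ge\lambda/8-\log n\ge2\log n .
$$
By (3) and Markov's inequality, the probability that $\mathcal E$ holds and all of $J$ is misclassified is at most $2^{\kappa T^3}n^{-2k}$. There are at most $n^k$ choices of $J$, so their total probability is at most $2^{\kappa T^3-k}\le2^{-\lambda}$.

Sum over scales and add the failure probability of $\mathcal E$. Except with probability $3\lambda^{20}2^{-\lambda}\le\delta/n$, no scale has a misclassified simple set of size $k$.

Given $G$, use the scale with $v=v(G)$ and $\Lambda(G)\le\Lambda\le2\Lambda(G)$. The records in $G$ are simple at this scale, and $k\le k_G$ for a suitable $C'$. If there is no such scale, then $k_G\ge n$ and the claim is trivial. ∎

*Proof of Theorem 1.* Let $n=\lfloor\epsilon m/2\rfloor$. If $n<2$, the claimed bound is at least one for $C\ge2$, and a constant learner suffices. Otherwise, run the learner of Theorem 3 on $n$ records sampled without replacement. This is $(\epsilon,\delta)$-DP, and the subsample is i.i.d.

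Replace a uniformly chosen record of the subsample by the test record $(x,f(x))$. After this replacement, the probability that $x\in G$ and $x$ is misclassified is at most $(k_G+\delta)/n$. By $(1,\delta/n)$-privacy, the same probability before the replacement is at most $e(k_G+\delta)/n+\delta/n$. Dividing by $\Pi(G)$ proves the theorem. ∎

### A.2 Proof for Theorem 2

**The padding.** We first verify the parameters stated before the theorem. Delete consecutive repetitions from a nonconstant $w$-chain in the padding. An indicator next to some $c_j$ is within $w$ of it. An indicator next to a different indicator is within $w$ of $c_L\equiv0$. Making these replacements gives a $3w$-chain among the $c_j$, so the chain ratio is at most $3\Lambda_0+2$. Fixing two points of a shattered set to the label $1$ excludes the indicators, so the VC dimension is at most $v_0+2$.

**The class.** Put $\eta=1/(1000L^3)$ and $D=2L+3$. Choose a prime $q\ge\max\{2^{1/\eta^2},2000N^2\}$. For $a\in[N]$, let
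$$
F_a=\{j\in[L]:c_{j-1}(a)\ne c_j(a)\}.
$$
Each $F_a$ has odd size.

The domain consists of all sequences of subspaces of $\mathbb F_q^D$ of length at most $\max_a|F_a|$. For each nonzero vector $u$, let $h_u(x)$ be the parity of the number of subspaces in $x$ that contain $u$. These functions form $H$. The empty sequence always has label $0$, and it receives mass $1-p$.

**A random instance.** Draw uniformly random linearly independent vectors $t_1,\dots,t_L$. Put $U_j=\mathrm{span}(t_1,\dots,t_j)$ and $U=(U_1,\dots,U_L)$. For each $a$, draw an independent uniform vector $g_a$, and set
$$
x_a=\big(U_j+\mathrm{span}(g_a)\big)_{j\in F_a}.
$$
Construct a decoy $x'_a$ in the same way, from its own independent flag and vector. Label the $x_a$ by $1$ and the $x'_a$ by $0$. Let $G$ consist of these $2N$ points, and let $\hat h$ be the learner's output.

Call the instance *generic* if, for any two of these points, the at most $2L+2$ vectors used to construct them are linearly independent. Each pair fails with probability at most $1/q$. So the instance is generic with probability at least $0.999$.

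Consider a generic instance, and put $U_0=\{0\}$. If $u\in U_i\setminus U_{i-1}$, then $h_u$ vanishes on the decoys, and
$$
h_u(x_a)=|\{j\in F_a:j\ge i\}|\bmod 2=c_{i-1}(a).
$$
A vector outside $U_L$ lies in the subspaces of at most one point of $G$. Each point's additional vector gives its indicator, and a vector outside all these subspaces gives zero. Thus $H|_G$ is the padding, and the labels agree with $f=h_{t_1}$.

**Privacy hides each subspace.** Take two flags that differ only in $U_j$, and couple all other randomness. The two datasets can differ only in records drawn from $\{x_a:j\in F_a\}$. The number $M$ of these records is binomial, with
$$
\mathbb EM\le \frac{mp}{2\Lambda}\le\frac1{60\epsilon}.
$$
Hence $\mathbb Ee^{\epsilon M}\le1.1$ and $\mathbb E[Me^{\epsilon M}]\le1/(20\epsilon)$.

Conditionally on $M$, group privacy gives closeness parameters $(\epsilon M,Me^{\epsilon M}\delta)$. The event $e^{\epsilon M}>1/\eta$ has probability at most $1.1\eta$. Since $\delta\le\epsilon\eta$, the output laws $P,P'$ for the two flags satisfy
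$$
P(E)\le\eta^{-1}P'(E)+2\eta\quad\text{for every event }E. \tag{4}
$$

Condition on the other subspaces $U_{-j}$. Then $U_j$ is uniform on a set $\Omega_j$, with $|\Omega_j|=q+1$ for $j<L$ and $|\Omega_L|\ge q^{D-L}$.

For $\tau\in\Omega_j$, let $E_\tau$ be the set of outputs under which $\tau$ has posterior probability greater than $\eta^{-2}/|\Omega_j|$. By Bayes' rule, $E_\tau$ has marginal probability at most $\eta^2$. Averaging (4) over the second flag shows that its probability given $U_j=\tau$ is at most $3\eta$.

From now on, entropies are to base $q$. Let $U'_j$ be a conditionally independent copy of $U_j$ given $(\hat h,U_{-j})$. The posterior bound and the choice of $q$ imply
$$
\mathrm H(U_j\mid\hat h,U_{-j})\ge(1-3\eta)\log_q|\Omega_j|-\eta,
\qquad \Pr[U'_j=U_j]\le4\eta. \tag{5}
$$

**Privacy hides the flag.** Write $e_j=\mathrm H(U_j\mid\hat h,U_{<j})$. By (5), $e_L\ge D-L-4\eta D$.

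For $j<L$, distinct $U_j$ and $U'_j$ span $U_{j+1}$. Hence $\mathrm H(U_{j+1}\mid U_j,U'_j)\le4\eta D$, and
$$
\begin{aligned}
2e_j&\ge \mathrm H(U_j,U'_j\mid\hat h,U_{<j})\\
&\ge \mathrm H(U_j,U_{j+1},U'_j\mid\hat h,U_{<j})-4\eta D\\
&\ge e_j+e_{j+1}+\mathrm H(U'_j\mid\hat h,U)-4\eta D .
\end{aligned}
$$
The last entropy equals $\mathrm H(U_j\mid\hat h,U_{-j})$, which is at least $1-4\eta$. Therefore $e_j\ge e_{j+1}+1-8\eta D$, and so $e_j\ge D-j-8\eta DL$ for all $j$.

Given $U_{<j}$, there are at most $2q^{D-j}$ choices of $U_j$. The chain rule now yields
$$
\mathrm I(U;\hat h)\le 8\eta DL^2+L\log_q2\le0.045. \tag{6}
$$

**This information does not distinguish points from decoys.** Fix $a$ and a classifier $h$. For this paragraph, let $t=(t_1,\dots,t_L)$ be uniform, without conditioning on independence. Let $\phi_g(t)$ be the value of $h$ on the point $x_a$ built from $t$ and $g$. Put $\psi_h(t)=\mathbb E_g\phi_g(t)$.

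The function $\phi_g$ is unchanged by adding multiples of $g$ to the $t_i$. Its Fourier coefficient at $\xi=(\xi_1,\dots,\xi_L)$ therefore vanishes unless every $\xi_i$ is orthogonal to $g$. For $\xi\ne0$, this has probability at most $1/q$. Cauchy–Schwarz and Parseval give
$$
\mathrm{Var}(\psi_h)=\sum_{\xi\ne0}\big|\mathbb E_g\hat\phi_g(\xi)\big|^2
\le\frac1q\sum_\xi\mathbb E_g|\hat\phi_g(\xi)|^2\le\frac1q .
$$

Call a flag *exceptional for $h$* if $\psi_h$ differs there from its mean by more than $0.02$. Uniform vectors are independent with probability at least $1/2$. By Chebyshev's inequality, a uniform flag is thus exceptional with probability at most $5000/q\le q^{-0.9}$. By (6) and data processing for relative entropy,
$$
\Pr[U\text{ is exceptional for }\hat h]\le\frac{0.045+\log_q2}{0.9}\le0.06 .
$$
Let $\tilde x_a$ be built from $U$ and a fresh vector, and let $\tilde x'_a$ be a fresh decoy. It follows that
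$$
\mathbb E\hat h(\tilde x_a)-\mathbb E\hat h(\tilde x'_a)\le0.04+0.06+q^{-0.9}\le0.11 .
$$

Finally, (1) implies $N\ge\Lambda$, so each point of $G$ is drawn at most $1/(60\epsilon)$ times in expectation. Changing one record moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Exchanging the roles of $x_a$ and $\tilde x_a$ therefore shows that
$$
|\mathbb E\hat h(x_a)-\mathbb E\hat h(\tilde x_a)|\le0.05,
$$
and the same holds for the decoy.

Thus $\mathbb E\hat h(x_a)-\mathbb E\hat h(x'_a)\le0.21$ for every $a$. The error on $G$, averaged over instances, is at least $(1-0.21)/2=0.395$. Non-generic instances contribute at most $0.001$, so some generic instance has error at least $1/3$. ∎

### A.3 Proof of Lemma 1

Flipping the points of a shattered set one at a time shows that $v(G)\le\Lambda(G)$.

For the upper bound, fix $B$ and $w$. In a complete binary tree whose internal nodes are labelled by points of $B$, each hypothesis follows one branch. We prove the following claim by induction on $j$.

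> If a $w$-chain starting at $h$ reaches distance at least $6^jw$ from $h$, then some tree of depth $j$ has at least $(3/2)^j$ distinct branches followed by hypotheses within distance $6^jw$ of $h$.

For $j=0$, take $h$ itself. For the inductive step, put $\sigma=6^jw$ and suppose that the chain reaches distance $6\sigma$. Let $h'$ be its first member at distance at least $4\sigma$ from $h$. Then $\Delta_B(h,h')\le5\sigma$, so the rest of the chain reaches distance at least $\sigma$ from $h'$.

By induction, there are trees for $h$ and $h'$, with sets $E$ and $E'$ of hypotheses following distinct branches. Choose $x$ uniformly among the members of $B$ on which $h$ and $h'$ disagree. Each member of $E$ agrees with $h$ at $x$ with probability at least $3/4$, and likewise for $E'$ and $h'$. For some $x$, at least
$$
\tfrac34(|E|+|E'|)\ge(3/2)^{j+1}
$$
of these hypotheses agree with their respective centres. Put $x$ at the root, and attach the two trees along the edges $h(x)$ and $h'(x)$. The retained hypotheses follow distinct branches and lie within distance $6\sigma$ of $h$. This proves the claim.

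A class of Littlestone dimension at most $d$ follows at most $\sum_{i\le d}\binom ji$ branches of a tree of depth $j$ [21]. This sum is at most $4^d(5/4)^j$. For $j=8d$ with $d\ge1$, it is less than $(3/2)^j$, because $(6/5)^8>4$. Hence no $w$-chain reaches distance $6^{8d(G)}w$ from its start. ∎

### A.4 Proof of Lemma 2

**Part 2.** Complete $B$ to a block $\bar B$ with kernel $K$. By the chain ratio, every $h\in K$ errs on at most $2r\Lambda=\gamma b/4$ records of $\bar B$. A hypothesis consistent with $B$ is within distance $r$, on $\bar B$, of one consistent with $\bar B$. It therefore belongs to $K$.

**Counting kernels.** Any $h\in K$ and $h'\in H\setminus K$ disagree on more than $2r$ records of $\bar B$, and hence on more than $r$ records of $B$.

Draw $s$ records of $B$ independently and uniformly. They miss the disagreements of a given such pair with probability at most $e^{-sr/b}=e^{-2v\lambda}$. There are at most $(n+1)^{2v}\le2^{2v\lambda}$ pairs of patterns on $B$. So some $s$-tuple distinguishes every member of $K$ from every non-member.

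Consequently, $K$ is specified by an $s$-tuple from $A$ and a subset of the at most $(s+1)^v$ patterns on that tuple. The number $Q$ of kernels with a certificate in $A$ satisfies
$$
Q\le n^s2^{(s+1)^v}\le2^{\theta r/2-\lambda}. \tag{7}
$$
Certificates are nonempty, so a feasible multiset has at most $n$ members. There are thus finitely many feasible multisets.

**Part 3.** Suppose that the optimal system for $\mathbf K$ leaves a simple set of $b$ records uncovered. That set is a block and certifies its own kernel, with value $r/2$. Adding this kernel to $\mathbf K$ multiplies the weight by at least $2^{\theta r/2}$.

Fix one such addition for every such $\mathbf K$. Each resulting multiset has at most $Q$ preimages, since a preimage is determined by the added kernel. By (7), these $\mathbf K$ have total probability at most $Q2^{-\theta r/2}\le2^{-\lambda}$.

**Part 1.** Call $\mathbf K$ *fragile* if its optimal system contains a certificate of size exactly $b-r$. This certificate has value $-r/2$. Removing its kernel therefore multiplies the weight by at least $2^{\theta r/2}$. Again each image has at most $Q$ preimages, so fragile outputs have probability at most $\beta=2^{-\lambda}$.

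Let $\omega$ and $\omega'$ be the weights for $A$ and $A\setminus\{z\}$, taken to be zero on infeasible multisets. Let $Z,Z'$ be their totals and $P,P'$ the corresponding distributions.

We have $\omega'\le\omega$ everywhere. If $\mathbf K$ is feasible and not fragile, deleting $z$ from its optimal system leaves valid certificates, so $\omega(\mathbf K)\le2^\theta\omega'(\mathbf K)$. Hence $Z'\le Z$ and $(1-\beta)Z\le2^\theta Z'$. For every event $E$, it follows that
$$
P(E)\le2^\theta P'(E)+\beta,
\qquad
(1-\beta)P'(E)\le2^\theta P(E).
$$
These inequalities imply $(\theta,\beta)$-closeness. ∎

### A.5 Proof of Lemma 3

Write $\omega(R)=\theta^{|R|}2^{-\kappa\,\mathrm{cov}(R)}$. The function $\mathrm{cov}$ is nondecreasing, because subsets of simple sets are simple.

**Part 1.** For $z\notin R$,
$$
\omega(R)\le\omega(R)+\omega(R\cup\{z\})\le(1+\theta)\,\omega(R).
$$
After normalisation, the two laws are therefore within a factor $1+\theta\le e^\theta$ of each other.

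**Part 2.** Fix a minimum partition of each $R$ into simple sets. If it has a piece with fewer than $2b$ records, remove one such piece. This multiplies the weight by at least $2^\kappa$, and each resulting set has at most $n^{2b}$ preimages. Such sets $R$ thus have total probability at most $n^{2b}2^{-\kappa}\le2^{-\lambda}$.

**Part 3.** Condition on $R\setminus J$. Since $J$ is simple,
$$
\mathrm{cov}(R\setminus J)\le\mathrm{cov}(R)\le\mathrm{cov}(R\setminus J)+1 .
$$
The conditional law of $R\cap J$ is therefore at most $2^\kappa$ times the law that includes each record of $J$ independently with probability $\theta/(1+\theta)$. As $\theta\le1/4$,
$$
\mathbb E\,2^{-|R\cap J|}\le2^\kappa\left(1-\frac{\theta}{2(1+\theta)}\right)^{|J|}\le2^{\kappa-\theta|J|/2}.\qquad\blacksquare
$$
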